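# How Much Failure Detection Does Efficient Work Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork, Halpern, and Waarts showed that $t$ crash-prone processes can complete $n$ independent units with $O(n+t)$ work, repetitions included, even in an asynchronous message-passing system, provided it has a perfect failure detector. We ask what deterministic protocols can achieve with an arbitrary failure detector. The amortized cost of a unit turns out to be an integer: for every detector there is a $k$ such that the optimal worst-case work lies between $kn$ and $k(n+4t\log t)$. This $k$ is the least for which the detector implements the quorum detector $\Sigma_k$. To account for the additive term, we introduce a detector that outputs a set of leaders and has a bounded budget for changing it. Among detectors that can elect an eventual leader, $O(n+t)$ work is achievable exactly with those that implement $\Sigma_k$ for bounded $k$ and can maintain $O(t/\log t)$ leaders on a budget of $O(t)$. Finally, if any $t-1$ processes may crash and the detector cannot predict the future, the optimal work is exactly $n+t-1$ when the detector implements a perfect one, and at least $2n$ otherwise.

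**Key words.** fault-tolerance, work, Do-All, weakest failure detector, quorums, asynchronous systems

## 1. Introduction

A system that hands out jobs to unreliable machines must decide when to give up on a machine and run its job elsewhere. If it never gives up, the job may never be done. If it gives up too soon, the job is done twice. The amount of repetition thus depends on what the system can learn about failures.

Dwork, Halpern, and Waarts [11] formulated the problem of performing $n$ independent, idempotent units of work with $t$ processes that may crash. They call a protocol *work-optimal* if it performs $O(n+t)$ units, counting repetitions. Their protocols are synchronous, but they note that the first of them needs synchrony only to detect crashes. It therefore also runs in an asynchronous system with the *perfect* detector $P$, which eventually reports every crash and never reports a live process.

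At the other extreme, suppose that there is no detector and that $t-1$ processes may crash. Each process must then be ready to do everything alone, and the work is $tn$. We ask what lies between these extremes. Which detectors permit work-optimality? Could some imperfect detector bring the work down to about $3n/2$, but no further?

Formally, we use the model of [6, 7], with processes $0,\dots,t-1$ and $t\ge2$. A *failure pattern* $F$ specifies which processes crash and when. The others are *correct*, and there is always at least one. We fix an arbitrary *environment*, that is, a nonempty set of allowed patterns. A *detector* $D$ assigns to each pattern a nonempty set of *histories* $H$, where $H(p,\tau)$ is the output at process $p$ at time $\tau$. Outputs at crashed processes are disregarded.

Protocols are deterministic. In one step, a live process receives at most one message, reads its detector, changes state, sends messages, and may perform one unit of work. An *execution* for $(F,H)$ is a sequence of steps at increasing integer times in which every message received was sent earlier and is received only once. It is *complete* if every correct process takes infinitely many steps and receives every message sent to it. A protocol must perform all $n$ units in every complete execution.

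Let $W_D(n)$ be the least worst-case work of a protocol that uses $D$. Every finite execution extends to a complete one, so a bound on work applies to finite executions too. We write $D\succeq D'$, and say that $D$ *implements* $D'$, if some protocol using $D$ maintains outputs that form a history of $D'$ for the actual pattern. In that case $W_D(n)\le W_{D'}(n)$. We write $\log$ for $\log_2$.

Our first result is that $3n/2$ is not a possible answer. For every $D$, the ratio $W_D(n)/n$ tends to an integer $\kappa(D)$, and
$$\kappa(D)\,n\;\le\;W_D(n)\;\le\;\kappa(D)\,(n+4t\log t).$$
This integer is the least $k$ such that $D$ implements $\Sigma_k$, a detector that outputs quorums of which no $k+1$ are pairwise disjoint. The limit is the same for *effort*, which is work plus messages.

The value of $\kappa$ does not settle work-optimality, because the term $t\log t$ can be necessary. We therefore introduce a second detector, $\Omega_s^w$. It names at most $s$ leaders, may appoint at most $w$ new ones, and eventually settles on a set containing a correct process. We give a protocol that uses $\Sigma_k$ and $\Omega_s^w$ to perform at most $k(n+w+4s\log s)$ work. It is work-optimal when
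$$k=O(1),\qquad s=O(t/\log t),\qquad w=O(t).$$
Our second result is the converse. If a detector permits work-optimality and can elect an eventual leader, then it implements $\Sigma_k$ and $\Omega_s^w$ with these parameters. Without the eventual leader, we prove the converse with $w=O(t^2)$.

We apply these results to detectors that are only eventually accurate, to detectors that monitor only some pairs of processes, and to detectors that cannot predict the future. We also show that if the units must be performed in order, then any detector permitting less than $2n$ work solves consensus. For independent units this is false.

### 1.1. Related Work

The problem of [11], now called Do-All, has mostly been studied in synchronous systems; see [8, 15] and, recently, [13]. For asynchronous message passing, Kowalski and Shvartsman [20] bound the number of steps in terms of the message delay. Georgiou, Russell, and Shvartsman [16] study networks that split and merge, and bound the competitive ratio of randomized scheduling by the width of a partial order of groups. Width is important here as well, but our processes are not given groups, and our lower bounds apply to every detector. Jayanti and Toueg [17] prove in general that weakest detectors exist. We know of no earlier identification of one for a bound on work.

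The detector $\Sigma=\Sigma_1$ is the weakest for implementing registers [10]. Kentros and Kiayias [19] use registers to perform all but $O(t)$ units at most once. Together these results give work $n+O(t^2)$ from $\Sigma$, which is the closest earlier upper bound we know. This route is not available for $\Sigma_k$ with $k>1$. Bonnet and Raynal [3] introduced $\Sigma_k$ and proved it necessary for $k$-set agreement, for which it is in general not sufficient [2, 4]. Our $\Omega_s^w$ is Neiger's $\Omega_s$ [21] with a budget added.

Several of our tools are borrowed. Confirming a view by collecting identical copies, and resolving conflicts by rank, come from the renaming protocols of Attiya et al. [1]. Section 3 adapts the extraction of quorums in [3, 10]. Section 4 has the processes play the halving adversary of the Write-All lower bounds [5, 18] against a simulated protocol. Reading a detector off a simulation that cannot be prolonged is an idea found in [6, 14, 22].

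## 2. A Protocol with Work $k(n+w+4s\log s)$

The detector $\Sigma_k$ outputs nonempty sets of processes, called *quorums*, subject to two conditions.

- Among any $k+1$ quorums, output at any processes and times, some two intersect.
- Eventually the quorums of correct processes contain only correct processes.

The detector $\Omega_s^w$ outputs pairs $(L,e)$, where $L$ is a set of at most $s$ processes and $e\in\{0,\dots,w\}$, subject to two conditions.

- If a process outputs $(L,e)$ and later $(L',e')$, then $|L'\setminus L|\le e'-e$.
- Eventually all correct processes permanently output the same pair, and its set $L$ contains a correct process.

Both $\Sigma_t$ and $\Omega_t^0$ are always available. For the first, process $p$ outputs $\{p\}$. For the second, it outputs the set of all processes and $e=0$. We may therefore define
$$\kappa(D)=\min\{k: D\succeq\Sigma_k\},\qquad \mu(D)=\min\{w+s\log s: D\succeq\Omega_s^w\}.$$

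The idea of the protocol is that a leader needs a ticket to perform a unit. While much work remains, each unit has one ticket. As the work runs out, each remaining unit gets more tickets, so that stalled leaders can never hold them all. The quorums ensure that the execution splits into at most $k$ chains, within each of which the tickets are respected.

### 2.1. Description of the Algorithm

Each process keeps a growing set $K$ of *facts*. A fact is either $\mathit{done}(x)$, for a unit $x$, or a *claim*, which says "the $i$th claim of process $q$ is for the pair $(x,j)$." We say that $q$ *holds* $(x,j)$ in $K$ if this is the pair in the latest claim of $q$ in $K$.

Let $U(K)$ be the set of units $x$ with $\mathit{done}(x)\notin K$, and put
$$c(u)=\lceil(2s-1)/u\rceil .$$
The *tickets* of $K$ are the pairs $(x,j)$ with $x\in U(K)$ and $1\le j\le c(|U(K)|)$, ordered lexicographically.

The *view* of a process $p$ is $(K,L,e)$, where $(L,e)$ is its latest output from $\Omega_s^w$. A ticket is *free* for $p$ if no member of $L\setminus\{p\}$ holds it in $K$. If $U(K)\neq\emptyset$, there are at least $2s-1$ tickets, so at least $s$ are free for any $p\in L$. The view is *confirmed* if $p$ has received that very triple from every member of its current quorum. We call the resulting algorithm Protocol $\mathcal E$; its code is in Figure 1.

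```
Initially K = ∅.  In every step:
1. if a view (K',L',e') arrives, record it and its sender; K := K ∪ K';
2. read the quorum Q and the pair (L,e);
3. if (K,L,e) is confirmed and p ∈ L and U(K) ≠ ∅ then
4.     if p holds a ticket (x,j) that is free for p
5.     then perform unit x and add done(x) to K
6.     else add to K a new claim for the r-th free ticket,
            where p is the r-th smallest member of L;
7. if p has not yet sent (K,L,e), send it to all processes, including p;
8. if U(K) = ∅ then halt.
```
**Figure 1.** Protocol $\mathcal E$, as run by process $p$.

### 2.2. Analysis and Proof of Correctness

Write $(K,L,e)\preceq(K',L',e')$ if $K\subseteq K'$ and $|L'\setminus L|\le e'-e$. This is a partial order, and the successive views of one process form a chain in it.

A *work step* is a step that reaches line 5. Its view is the one confirmed in line 3. No process performs the same unit twice, so there are finitely many work steps.

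**Lemma 2.1.** *The views of the work steps of an execution can be partitioned into at most $k$ chains.*

*Proof.* Among any $k+1$ confirmed views, two were confirmed by intersecting quorums. A common member sent both views, so they are comparable. The lemma follows from Dilworth's theorem. ∎

**Lemma 2.2.** *At most $n+w+4s\log s$ work steps have their views in any one chain.*

*Proof.* Number these steps $1,\dots,m$ in the order of their views, breaking ties arbitrarily. Let step $i$ be taken by $p_i$, with view $(K_i,L_i,e_i)$ and ticket $(x_i,j_i)$. The sets $U(K_i)$ decrease with $i$. Let $u_i=|U(K_i)|$.

Suppose that $i<i'$ and $x_i=x_{i'}$. Then $p_i\ne p_{i'}$ and $\mathit{done}(x_i)\notin K_{i'}$. We need two observations.

1. *Process $p_i$ holds $(x_i,j_i)$ in $K_{i'}$.* The claim belongs to $K_i\subseteq K_{i'}$. Any later claim of $p_i$ was made after $p_i$ recorded $\mathit{done}(x_i)$. Sets of facts are always sent whole, so every set containing such a claim also contains $\mathit{done}(x_i)$.
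2. *If $i''>i$ is another step of $p_i$, then $i''>i'$.* Of two work steps of one process, the later in time has the strictly larger set of facts. So step $i''$ is later in time than step $i$, and $\mathit{done}(x_i)\in K_{i''}$.

Call step $i$ *overruled* if there is an $i'>i$ with $x_{i'}=x_i$ and $p_i\notin L_{i'}$.

We first count the steps that are not overruled. For a unit $x$ performed in the chain, let $\ell(x)$ be the last step that performs it. By observation 1 and line 4, the steps that perform $x$ and are not overruled use distinct tickets. Each has $j_i\le c(u_i)\le c(u_{\ell(x)})$, so there are at most $c(u_{\ell(x)})$ of them.

List the units performed in the chain in decreasing order of $\ell$. If $x$ is the $a$th in the list, then the first $a$ all belong to $U(K_{\ell(x)})$, so $u_{\ell(x)}\ge a$. The number of steps not overruled is thus at most
$$\sum_{a=1}^n c(a)=n+\sum_{a=1}^n\Big\lfloor\frac{2s-2}{a}\Big\rfloor\le n+(2s-2)\log(2s).$$

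We next count the overruled steps. A *departure* is a pair $(p,a)$ with $p\in L_a\setminus L_{a+1}$. If $i$ is overruled by $i'$, there is a departure $(p_i,a)$ with $i\le a<i'$. By observation 2, different overruled steps give different departures. The number of departures is
$$|L_1|-|L_m|+\sum_{a<m}|L_{a+1}\setminus L_a|\;\le\; s-1+w.$$

Altogether $m\le n+w+(s-1)(3+2\log s)$. The bound follows, since $s-1\le\frac12s\log s$ for every positive integer $s$. ∎

**Lemma 2.3.** *In a complete execution, every correct process eventually has $U(K)=\emptyset$.*

*Proof.* A fact known to one correct process eventually reaches all of them, unless they have already halted. Their sets $U(K)$ therefore have a common limit $U$. Suppose that $U\ne\emptyset$, so that no correct process halts.

Let $(L,e)$ be the final output of $\Omega_s^w$. Let $I$ be the set of processes that make infinitely many claims; these are correct and belong to $L$. From some time on, every correct process has these values of $U$, $L$, and $e$, and has a quorum of correct processes. Also from some time on, the correct processes have the same unchanging facts, apart from claims by members of $I$. We consider only later times.

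If $I=\emptyset$, all correct processes have the same final view, and each has sent it. It is eventually confirmed at a correct member of $L$. That process then adds a new fact, a contradiction.

Otherwise, let $z_1<z_2<\cdots$ be the tickets not held by members of $L\setminus I$. Every ticket that is free for a member of $I$ is among these. Hence, if $q\in I$ has rank $r_q$ in $L$, each new claim of $q$ is for some $z_j$ with $j\ge r_q$.

Let $p$ be the member of $I$ of least rank $r$. Eventually, in the view of $p$, every other member of $I$ always holds a ticket greater than $z_r$. From then on $z_1,\dots,z_r$ are the first $r$ tickets free for $p$. The next claim of $p$ is for $z_r$, which stays free. So $p$ never claims again, contradicting $p\in I$. ∎

A fact $\mathit{done}(x)$ is created only when $x$ is performed. The three lemmas therefore give the following.

**Theorem 2.4.** *In every complete execution of Protocol $\mathcal E$ with $\Sigma_k$ and $\Omega_s^w$,*

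- *(a) all $n$ units are performed,*
- *(b) the total work is at most $k(n+w+4s\log s)$,*
- *(c) every correct process halts.*

The proof needs delivery only for messages between correct processes. The theorem therefore remains true if, as in [11], a process may crash in the middle of a broadcast or before reporting a unit.

### 2.3. Improving the Message Complexity

We have given no bound on the number of claims. If messages matter, claims can be dropped in return for a larger additive term.

**Theorem 2.5.** *With $\Sigma_k$ and $n\ge2$, there is a protocol that performs $kn+O(kt^2\sqrt n\log n)$ work and sends $O(t^2\sqrt n)$ messages.*

*Proof.* Let a view consist of $\mathit{done}$ facts only. When the view of $p$ is confirmed and $u>0$ units remain in it, $p$ performs the remaining unit that has exactly $\lfloor pu/t\rfloor$ remaining units below it. Lemma 2.1 holds as before, and so does Lemma 2.3, with $I=\emptyset$. Each process sends at most $n+1$ views, so there are at most $t^2(n+1)$ messages.

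Fix a chain. Suppose that $p$ performs $x$ with $u$ units remaining, and that later in the chain $q$ performs $x$ with $u-d$ remaining. Put $\rho=\lfloor q(u-d)/t\rfloor$. Between the two views the rank of $x$ drops by at most $d$, so $pu/t$ lies in $[\rho,\rho+d+1)$. So does $qu/t$. Since $p\ne q$, we get $d+1>u/t$.

At the next step of $p$ in the chain, at most $u-d-1<(1-1/t)u$ units remain. Thus at most $1+t\ln n$ steps of $p$ are repeated later in the chain. The chain therefore has at most $n+t+t^2\ln n$ steps.

Now let $b=\lceil\sqrt n\rceil$, and apply this protocol to $b$ blocks of at most $b$ units each. A process finishes a block before reporting it. The work is at most $kb(b+t+t^2\ln b)$, and there are at most $t^2(b+1)$ messages. ∎

## 3. A Reduction from Work to Quorums

We now show that the factor $k$ cannot be lowered without a stronger quorum detector.

A set of steps of an execution is *closed* if, along with each step, it contains the earlier steps of the same process and the step that sent the message received. The *past* of a step is the least closed set containing it. A process can know the past of each of its steps, apart from the times, if pasts are attached to messages. A step is *final* if it is the last step of its process and none of the messages it sends is received.

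**Lemma 3.1.** *Fix $F$ and $H$.*

- *(a) A closed set of steps of an execution is an execution. In particular, final steps may be deleted.*
- *(b) If several executions involve disjoint sets of processes and disjoint sets of times, their union is an execution.*

*Proof.* In each case, list the steps by time. Every process passes through an initial segment of its original states and reads the same detector values. Every message received is sent earlier in the list. ∎

**Theorem 3.2.** *Let $k\ge1$. If $W_D(n)<(k+1)n$ for even one value of $n$, then $D\succeq\Sigma_k$.*

*Proof.* The processes simulate copies $1,2,\dots$ of a protocol with work less than $(k+1)n$. In each real step, a process simulates one step of one copy, using its current detector value and its oldest pending message in that copy. It chooses every copy infinitely often. Each copy is thus a complete execution for the actual $F$ and $H$.

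When a simulated step performs a unit, its past is sent to all processes. Initially each process outputs the set of all processes. Suppose it has received pasts from copy $j$ whose union $R$ performs all $n$ units, and $j$ exceeds the number of every copy it has used for an output so far. It then outputs the set of processes that take a step in $R$.

Faulty processes take steps in only finitely many copies, and every copy performs all the units. So each correct process eventually uses only copies in which no faulty process takes part.

Suppose that $k+1$ outputs are pairwise disjoint. All outputs are nonempty, so none of these is the initial one. By Lemma 3.1(a), each comes from a finite execution that performs all $n$ units. Different processes take their steps at different times, so by Lemma 3.1(b) the union is an execution. Its work is at least $(k+1)n$, a contradiction. ∎

**Theorem 3.3.** *In every environment,*

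- *(a) $\kappa(D)\,n\le W_D(n)\le\kappa(D)(n+4t\log t)$ for every $D$ and $n$,*
- *(b) for fixed $t$ and $D$, the optimal work and the optimal effort, divided by $n$, both tend to $\kappa(D)$,*
- *(c) if $n>4kt\log t$, then $\Sigma_k$ is the weakest detector with which $n$ units can be completed with less than $(k+1)n$ work.*

*Proof.* The lower bound in (a) is trivial if $\kappa(D)=1$. Otherwise it is Theorem 3.2 with $k=\kappa(D)-1$. The upper bound is Theorem 2.4 with $\Omega_t^0$. Part (b) follows from (a) and Theorem 2.5. For (c), $\Sigma_k$ suffices because $k(n+4t\log t)<(k+1)n$, and it is necessary by Theorem 3.2. ∎

## 4. A Reduction from Work to Leaders

In this section we show that leaders are necessary as well. The processes simulate a given protocol and try to make it waste work. They stop every process that performs one of the remaining units. When more than $s$ have been stopped, they release the more crowded half of those units. An efficient protocol cannot let this happen many times, so the simulation comes to rest with at most $s$ processes stopped. One of these must be correct, and they are the leaders.

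The difficulty is that different processes may release different halves, and each switch between simulations can replace all the leaders. We limit the number of switches by set agreement. In *$r$-set agreement*, every value decided was proposed earlier, at most $r$ distinct values are decided, and all correct processes decide if they all propose. For $r=t$ the problem is trivial, since each process may decide its own proposal.

### 4.1. Description of the Algorithm

Let $\mathcal X$ be a protocol that uses $D$ to complete $2^m$ units with work at most $W$, where $m\ge1$. Suppose that $D$ solves $r$-set agreement. Put $s=\lfloor 2W/m\rfloor$.

For a set $U$ of units, a *$U$-step* is a step that performs a unit in $U$. A *position* is a pair $(R,U)$, where $U\neq\emptyset$ and $R$ is a finite execution of $\mathcal X$, for the actual $F$ and $H$, in which all $U$-steps are final. Simulated steps are named by their process and its count of real steps, so a position can be sent in a message.

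Positions have levels, and some are *adopted*. At level 0, the one adopted position consists of the empty execution and the set of all units. There is a separate instance of $r$-set agreement for each higher level.

*Continuing a position.* When $p$ learns of an adopted position $\sigma=(R,U)$, it begins a simulation of $\mathcal X$ from its state at the end of $R$, using its current detector values. Its queue for $\sigma$ starts with the messages sent to it but not received in $R$, except those sent by $U$-steps. New simulated messages are tagged with $\sigma$, and the oldest is served first. A process simulates at most one step per real step, and serves all its positions fairly.

If $p$ has a $U$-step in $R$, or takes one now, it is *stopped* in $\sigma$. It withholds the messages of that step and takes no more steps in $\sigma$. It sends all processes a *report* containing $\sigma$ and the past of that step. The *continuation* of $\sigma$ is $R$ followed by all the steps simulated for $\sigma$.

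*Advancing.* Suppose that $p$ has reports from $s+1$ processes for an adopted position $(R,U)$ of level $j$. It lets $R'$ be the union of $R$ and the reported pasts. It splits $U$ into two equal halves, and lets $U'$ be a half on which at most $(s+1)/2$ of the reported steps fall. It then proposes $(R',U')$ for level $j+1$, unless it has already made a proposal for that level. A decided pair is adopted, and the process deciding it sends it to all processes.

*Output.* For each adopted $\sigma$ known to $p$, let $B(\sigma)$ be the set of processes from which $p$ has a report for $\sigma$. Let $\sigma^*$ be the known adopted position of highest level, with ties broken by the number of the proposer. Process $p$ outputs
$$L=\begin{cases}B(\sigma^*)&\text{if }|B(\sigma^*)|\le s,\\ \emptyset&\text{otherwise,}\end{cases}\qquad\qquad e=\sum_\sigma\min(|B(\sigma)|,s).$$

### 4.2. Analysis and Proof of Correctness

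**Lemma 4.1.** *Every pair $(R,U)$ formed at level $j$ is a position, and*

- *(a) $|U|=2^{m-j}$, and at least $j(s+1)/2$ steps of $R$ perform units outside $U$,*
- *(b) $j<m$,*
- *(c) if the pair is adopted, its continuation is an execution of $\mathcal X$ in which all $U$-steps are final.*

*Proof.* We use induction on $j$. The pair at level 0 is a position and satisfies (a).

Given (a), part (b) holds because $m(s+1)/2>W$. In particular $U$ can be halved.

For (c), a position is adopted only after it is proposed, and hence after all the steps of $R$. The steps simulated for it therefore occur at later, distinct times, and they read the true values of $H$. They receive only messages that were sent earlier and not yet received. The stopping rule makes all $U$-steps final.

Now let $(R',U')$ be formed from $(R,U)$. The set $R'$ is a finite closed subset of the continuation, and $U'\subseteq U$, so $(R',U')$ is a position. It contains the steps of $R$ that perform units outside $U$, and at least $(s+1)/2$ steps that perform units in $U\setminus U'$. This gives (a) at level $j+1$. ∎

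It follows that at most $rm$ positions are adopted, so $e\le srm\le 2rW$.

**Lemma 4.2.** *If a process outputs $(L,e)$ and later $(L',e')$, then $|L'\setminus L|\le e'-e$.*

*Proof.* No term in the sum defining $e$ ever decreases, so we may assume that $L'\ne\emptyset$. If $\sigma^*$ is the same at both times, then $L\subseteq L'$, and the term of $\sigma^*$ has grown by $|L'\setminus L|$. Otherwise, the new $\sigma^*$ was unknown at the earlier time, and it contributes a new term equal to $|L'|$. ∎

**Lemma 4.3.** *Eventually all correct processes permanently output the same pair $(L,e)$, and $L$ contains a correct process.*

*Proof.* There are finitely many adopted positions and reports, and each reaches every correct process. So the correct processes end with the same $\sigma^*=(R,U)$, the same sets $B(\sigma)$, and the same output.

Suppose that in the end $|B(\sigma^*)|>s$. Then every correct process makes a proposal for the next level, and some position of that level is adopted. This contradicts the choice of $\sigma^*$. Hence $L=B(\sigma^*)$.

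Suppose that $L$ contains no correct process. Then no correct process is ever stopped in $\sigma^*$. Each takes infinitely many steps in the continuation, and receives all messages sent to it except those of $U$-steps. Delete the $U$-steps, which are final and belong to faulty processes. What remains is a complete execution of $\mathcal X$ in which no unit of $U$ is performed. This is impossible. ∎

We have proved the following.

**Theorem 4.4.** *If $W_D(2^m)\le W$, where $m\ge 1$, and $D$ solves $r$-set agreement, then $D\succeq\Omega_s^w$ with $s=\lfloor 2W/m\rfloor$ and $w=2rW$.*

The eventual leader detector $\Omega$ outputs one process, and eventually outputs the same correct process at all correct processes [6]. We use the following published result: *with any number of crashes, $\Sigma_k$ and $\Omega$ together solve $k$-set agreement.* It is due to Bouzid and Travers [4]. For $k=1$, which is consensus, see also [10].

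Suppose we are given an environment and a detector $D_t$ for each $t$. The family *permits work-optimality* if there is a constant $C$ such that $W_{D_t}(n)\le C(n+t)$ for all $n$ and $t$.

**Theorem 4.5.**

- *(a) If $\kappa(D_t)=O(1)$ and $\mu(D_t)=O(t)$, the family permits work-optimality.*
- *(b) If the family permits work-optimality, then $\kappa(D_t)=O(1)$, and $D_t\succeq\Omega_s^w$ with $s=O(t/\log t)$ and $w=O(t^2)$.*
- *(c) If every $D_t$ implements $\Omega$, the family permits work-optimality if and only if $\kappa(D_t)=O(1)$ and $\mu(D_t)=O(t)$.*

*Proof.* Part (a) follows from Theorem 2.4.

For (b), take $C$ to be an integer. Theorem 3.3(b) gives $\kappa(D_t)\le C$. Choose $m$ with $t\le2^m<2t$, and apply Theorem 4.4 with $W=3Ct$ and $r=t$. We get $s\le 6Ct/\log t$ and $w=6Ct^2$.

For (c), the cited result lets us take $r=C$ instead. Then $w=6C^2t$, and $s\log s=O(t)$. ∎

For a detector that implements both $\Sigma$ and $\Omega$, the same argument determines the number of repetitions to within an absolute constant factor. Let $\Delta(D)=\sup_n(W_D(n)-n)$.

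**Corollary 4.6.** *If $D$ implements $\Sigma$ and $\Omega$, then $\mu(D)/32-1\le\Delta(D)\le4\mu(D)$.*

*Proof.* The upper bound follows from Theorem 2.4. Let $n=2^m$ be the least power of two that is at least $\max(2,\Delta(D))$. Then $n\le2\Delta(D)+2$ and $W_D(n)\le2n$. Theorem 4.4 with $r=1$ gives $w=4n$ and $s\log s\le(4n/m)(m+2)\le12n$. Hence $\mu(D)\le16n\le32(\Delta(D)+1)$. ∎

## 5. Application to Particular Detectors

### 5.1. Eventual Detectors

Call a detector *eventual* if changing a history at finitely many times, within the range of the detector, always gives a history for the same pattern. Examples are $\Omega$, the eventually perfect detector of [7], and the detector with constant output, which amounts to no detector.

**Theorem 5.1.** *Let $D$ be eventual, and let the environment consist of all patterns with at most $f<t$ crashes. Then*

- *(a) $\kappa(D)=\lfloor t/(t-f)\rfloor$,*
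- *(b) if $2\le f<t/2$ and $n\ge f$, then*
$$n+\tfrac f2(\log f-3)\;\le\; W_D(n)\;\le\; n+4(f+1)\log(f+1).$$

*Proof.* For (a), each process repeatedly polls all processes and outputs the first $t-f$ that answer. This implements $\Sigma_k$ for $k=\lfloor t/(t-f)\rfloor$. Conversely, take $k$ disjoint groups of $t-f$ processes. Each group has a finite execution in which it performs all the units by itself, since the others may have crashed initially. As $D$ is eventual, these executions placed one after another form an execution with no crashes. So $W_D(n)\ge kn$ for all $n$, and Theorem 3.3(b) applies.

The upper bound in (b) is Theorem 2.4, with the constant output $(\{0,\dots,f\},0)$ serving as $\Omega_{f+1}^0$.

For the lower bound, we first show that $D$ cannot implement $\Omega_s^w$ with $s\le f$. Suppose it can. Since $D$ is eventual, every finite execution is also an execution in which nobody has yet crashed. Extend any finite execution, without crashes, until all processes output the same $(L,e)$. Then crash $L$, and extend until some survivor outputs a set containing a correct process. Its counter now exceeds $e$. We again have a finite execution, so we may repeat this until some counter exceeds $w$, a contradiction.

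Theorem 4.4 with $r=t$ now gives $W_D(2^m)\ge(f+1)m/2$. Moreover, $W_D(n)-n$ is nondecreasing, because omitting one unit from a protocol saves at least one unit of work in every complete execution. Taking $m=\lfloor\log f\rfloor$ gives the bound. ∎

Thus, when a majority is correct, work-optimality is possible with no detector if $f=O(t/\log t)$. Otherwise no eventual detector makes it possible.

### 5.2. Partial Monitoring

Let $G$ be a directed graph on the processes, where an arc from $p$ to $q$ means that $p$ *monitors* $q$. The detector $P_G$ is perfect, except that it tells each process only about those it monitors. Let $a(G)$ be the largest number of vertices that induce a subgraph with no directed cycle. If monitoring is symmetric, this is the independence number.

**Theorem 5.2.** *Let all failure patterns be allowed, and let $a=a(G)$. Then*
$$an\;\le\; W_{P_G}(n)\;\le\; a(n+t+4a\log a).$$

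*Proof.* Order a largest acyclic set so that no member monitors a later one. Every process has a finite execution in which it hears from no other process, sees everyone it monitors reported, and performs all the units. Crash the processes outside the set initially. Let the members run these executions in turn, with each but the last crashing afterwards, and report all crashes immediately. This is a legal execution with work at least $an$.

For the upper bound, we implement $\Sigma_a$ and $\Omega_a^t$. The quorum of $p$ consists of $p$ and the unreported processes it monitors. Suppose that $p_1,\dots,p_l$ output pairwise disjoint quorums, in this order of time. For $i<j$, process $p_j$ was alive at the output of $p_i$, so $p_i$ does not monitor $p_j$. Hence $l\le a$. Eventually these quorums contain only correct processes.

For the leaders, a process announces itself to all once every lower-numbered process it monitors has been reported. Let $e$ be the number of announcements received. Let $L$ be the set of known announcers not monitored by a higher-numbered known announcer. Then $L$ is acyclic, so $|L|\le a$. A process can enter $L$ only when its announcement arrives. The correct processes receive the same announcements, and the lowest-numbered correct process eventually enters $L$ and never leaves. ∎

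Monitoring therefore permits work-optimality exactly when $a(G)=O(1)$. By Turán's theorem, a constant fraction of all pairs must then be monitored, for large $t$.

### 5.3. Realistic Detectors

A detector is *realistic* [9] if it cannot predict the future. That is, whenever two patterns agree through time $\tau$, every history for the first agrees through time $\tau$ with some history for the second. The last paragraph of the next proof follows the reasoning of [9].

**Theorem 5.3.** *Let all failure patterns be allowed, and let $D$ be realistic.*

- *(a) If $D\succeq P$, then $W_D(n)=n+t-1$ for every $n$.*
- *(b) Otherwise, $W_D(n)\ge2n$ for every $n$.*

*Proof.* The detector $P$ implements $\Sigma$, as in Theorem 5.2 with $G$ complete. It also implements $\Omega_1^{t-1}$: a process outputs $(\{j\},j)$, where $j$ is the least process not yet reported to it. So Theorem 2.4 gives the upper bound in (a).

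For the lower bound, suppose we have a finite execution in which $i<t$ processes perform unit 1 in final steps, and exactly these processes crash. This holds trivially for $i=0$. Delete those $i$ steps, and extend the rest to a complete execution, using times after all the old steps and crashes. Some survivor performs unit 1. Cut the execution at the first such step and restore the deleted steps. If $i+1<t$, crash that survivor at the next instant; realism lets us keep the history so far. In the end unit 1 has been performed $t$ times, and any complete extension also performs the other $n-1$ units.

For (b), suppose that $W_D(n)<2n$. By Theorem 3.2, $D$ implements $\Sigma$. Suppose that a quorum output at time $\tau$ omits a process $q$ that is still alive. By realism, the execution can be continued with every process except $q$ crashed by time $\tau+1$. Then $q$ eventually outputs $\{q\}$, which misses the earlier quorum. So quorums omit only crashed processes. Their complements therefore form a history of $P$. ∎

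## 6. Application to Consensus

The sequential protocols of [11] perform the units in order, and they are used there to solve agreement. In our setting, it is the order that connects work with agreement. Call a protocol *ordered* if, in every execution, unit $x+1$ is performed only after unit $x$ has been performed.

**Theorem 6.1.** *In every environment, the following are equivalent, and they imply that $D$ solves consensus.*

- *(a) For some $n$, there is an ordered protocol using $D$ with work less than $2n$.*
- *(b) $D$ implements $\Sigma$, and implements $\Omega_1^w$ for some $w$.*
- *(c) For some $w$ and every $n$, there is an ordered protocol using $D$ with work at most $n+w$.*

*Proof.* Assume (a). Theorem 3.2 gives $\Sigma$. Run the construction of Section 4 with $s=1$ and $r=t$, but form $U'$ by removing the least unit from $U$. Thus $U=\{j+1,\dots,n\}$ at level $j$.

Since $U$-steps are final, the past of a $U$-step contains no other $U$-step. That past is an execution of an ordered protocol, so the step performs unit $j+1$. By induction, a pair formed at level $j$ has at least $2j$ steps that perform units outside $U$. Hence $j<n$ and $U\ne\emptyset$. Lemmas 4.1(c), 4.2, and 4.3 hold with the same proofs, and give $\Omega_1^{tn}$.

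Assume (b). When $s=1$, a process running Protocol $\mathcal E$ claims only the least unit it does not know to be done. The protocol is therefore ordered, and Theorem 2.4 gives (c).

Part (c) implies (a) on taking $n>w$. Finally, $\Omega_1^w$ implements $\Omega$, and $\Sigma$ and $\Omega$ solve consensus. ∎

Order is essential here. With three processes, at most one crash, and no detector, both $\Sigma$ and $\Omega_2^0$ are available. Protocol $\mathcal E$ then performs at most $n+8$ work, although consensus is impossible [12].

## 7. Conclusions

We have determined the amortized cost of work for every failure detector. It is the least $k$ for which the detector implements $\Sigma_k$. For detectors that can elect an eventual leader, we have also characterized work-optimality, by a second parameter that measures the size and turnover of a set of leaders.

Several questions remain. We do not know whether the assumption of $\Omega$ can be removed from Theorem 4.5(c); without it, there is a factor of $t$ between our necessary and sufficient budgets. Theorem 5.1 shows that the term $t\log t$ is needed when $\kappa=1$, but we do not know whether it must be multiplied by $\kappa$ in general. Finally, we have made little attempt to save messages. It would be interesting to know which detectors permit work-optimality with as few messages as the protocols of [11].
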